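# Totally LP-Consistent Matrices

Claude

*Autonomous unpublished manuscript*

**Abstract.** A 0–1 constraint set is LP-consistent when its linear programming relaxation detects every partial assignment that cannot be completed. We ask which integer matrices $A$ make $Ax\ge b$ LP-consistent for every integer right-hand side $b$. This class plays the role for backtrack-free search that total unimodularity plays for integrality. We characterize it by a one-sided form of Ghouila-Houri's signing condition together with a condition on minors, neither of which implies the other. It follows that a matrix with $n$ columns need only be tested at points whose denominator is a prime $p\le n+1$, and we show that every one of these primes is needed. A totally unimodular matrix stays in the class when any one integer row is added. With two added rows, recognition is coNP-complete, even for $0,\pm1$ matrices.

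## 1 Introduction

Total unimodularity explains why some integer programs are easy regardless of their right-hand sides. Hoffman and Kruskal [10] showed that it characterizes the matrices whose linear programming (LP) relaxations are always integral. Ghouila-Houri [9] gave an equivalent condition in terms of signings of columns, and Seymour's decomposition [15] yields polynomial-time recognition.

Integrality is more than one needs to avoid backtracking. Davarnia and Hooker [5] call a 0–1 constraint set *LP-consistent* when every partial assignment that is feasible for the LP relaxation extends to a feasible 0–1 point. A search that checks LP feasibility before each branch then never meets a dead end. They observe that integral formulations have this property and that some fractional ones do as well. Their paper and its sequel [6] study how cuts can improve the consistency of a given constraint set.

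This suggests asking which matrices never need such cuts. We call an integer matrix $A$ *totally LP-consistent* if $Ax\ge b$ is LP-consistent for every integer $b$. The class contains the totally unimodular matrices, all covering and packing matrices, and the Horn matrices. The rounding argument of Chandrasekaran [3], from which Chandru and Hooker [4] obtained extended Horn sets, gives a further sufficient condition. We know of no earlier condition that is both necessary and sufficient.

Our main contribution is such a condition. When each constraint is accompanied by its reverse, the class reduces to total unimodularity, and every failure can be seen at a half-integral point. For general inequalities a second kind of failure appears. The relaxation can shrink to a single point with an odd denominator, although every half-integral point behaves well. We prove that these are the only two kinds of failure, and that in the second kind the denominator can be taken to be at most $n+1$. This bound is sharp and does not depend on the size of the entries.

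Two ingredients of the proof come from earlier work. Rounding one binary digit at a time is the method of Lovász, Spencer and Vesztergombi [11]. Finding a dyadic point of a polyhedron through its affine hull is a basic step in the dyadic linear programming of Abdi, Cornuéjols, Guenin and Tunçel [1]. As for recognition, coNP-completeness is known for the analogous property of a single clause set [2] and for Hilbert bases [13]. Those results do not settle a property required of all right-hand sides and all partial assignments, as the example of total unimodularity shows.

We begin by restating total LP-consistency as a rounding property. We then prove the characterization and construct matrices that fail at exactly one prime. The remainder of the paper shows that recognition is hard, and that the amount by which a matrix fails is hard to approximate. Standard facts about polyhedra and lattices can be found in [14].

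## 2 LP-Consistency and Rounding

Throughout, $A$ is an integer $m\times n$ matrix, and $A_J$ consists of its columns indexed by $J$. Floors and ceilings of vectors are taken componentwise. We write $e_j$ for a unit vector and $\mathbf 1$ for a vector of ones.

**Definition 1.** The constraint set $\{Ax\ge b,\ x\in\{0,1\}^n\}$ is *LP-consistent* if every 0–1 partial assignment, including the empty one, that extends to a solution of $\{Ax\ge b,\ x\in[0,1]^n\}$ also extends to a 0–1 solution. The matrix $A$ is *totally LP-consistent* if this holds for every $b\in\mathbb Z^m$.

**Definition 2.** A *rounding* of $x\in\mathbb R^n$ is an integer vector $z$ with $\lfloor x\rfloor\le z\le\lceil x\rceil$. The matrix $A$ *rounds* $x$ if some rounding $z$ of $x$ satisfies $Az\ge\lfloor Ax\rfloor$.

Since $Az$ is integral, the last condition says that each row loses strictly less than one unit. Whether $A$ rounds $x$ depends only on $x$ modulo $\mathbb Z^n$.

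**Proposition 1.** *$A$ is totally LP-consistent if and only if it rounds every point of $\mathbb R^n$.*

*Proof.* Suppose $A$ rounds every point, and let $x\in[0,1]^n$ satisfy $Ax\ge b$ and extend a given partial assignment. A rounding $z$ with $Az\ge\lfloor Ax\rfloor\ge b$ is a 0–1 solution that extends the same assignment.

Conversely, suppose $A$ is totally LP-consistent. Given $x$, we may assume $x\in[0,1)^n$. Put $b=\lfloor Ax\rfloor$ and fix to zero the variables with $x_j=0$. This partial assignment is feasible for the relaxation, and a feasible 0–1 extension of it is the required rounding. ∎

Total LP-consistency is therefore inherited by submatrices and preserved when columns are negated. It also carries over to general integer variables, because a rounding respects any integer bounds imposed by branching.

**Example 1.** If $A\ge0$, then $\lceil x\rceil$ is a suitable rounding of every $x$. The same is true if each row has at most one negative entry and that entry is $-1$. After negating columns, this covers the Horn matrices. If $A$ is totally unimodular, the polytope
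$$\{y:\ \lfloor x\rfloor\le y\le\lceil x\rceil,\ Ay\ge\lfloor Ax\rfloor\}$$
is nonempty and integral [10], so $A$ again rounds every $x$.

When rounding fails, the failure can be confined to the interior of a face of the cube.

**Proposition 2.** *Suppose $A$ is not totally LP-consistent. Among the points of $[0,1)^n$ that $A$ does not round, let $x$ have the fewest fractional coordinates, and let $J$ index those coordinates. Then*
$$Q=\{y\in\mathbb R^J:\ A_Jy\ge\lfloor Ax\rfloor\}$$
*contains $x_J$ and lies in the open cube $(0,1)^J$.*

*Proof.* Clearly $x_J\in Q$. If $Q$ is not contained in the open cube, convexity gives a point $y\in Q$ on the boundary of $[0,1]^J$. Extended by zeros, $y$ has fewer fractional coordinates than $x$. It therefore has a rounding $z$ with $Az\ge\lfloor A_Jy\rfloor\ge\lfloor Ax\rfloor$. But $z$ is also a rounding of $x$, a contradiction. ∎

## 3 Characterizing Total LP-Consistency

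There are two natural ways for rounding to fail. The first occurs at half-integral points. If $x$ equals $\frac12$ on $J$ and 0 elsewhere, its roundings have the form $z_J=(\mathbf 1+\chi)/2$ with $\chi\in\{-1,1\}^J$. Each row loses less than one unit exactly when $A_J\chi\ge-\mathbf 1$. Thus $A$ rounds all half-integral points if and only if it satisfies the following *signing condition*.

> **(S)** For every set $J$ of columns there is a $\chi\in\{-1,1\}^J$ with $A_J\chi\ge-\mathbf 1$.

The second occurs when some of the inequalities determine a single point.

**Definition 3.** An integer matrix $B$ with $k\ge1$ columns is *positively spanning* if $By\ge0$ implies $y=0$. We write $g(B)$ for the greatest common divisor of its $k\times k$ minors.

A positively spanning matrix has rank $k$, and by Stiemke's theorem of the alternative there is a strictly positive $\lambda$ with $\lambda^{\mathsf T}B=0$. By the Smith normal form, the lattice
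$$\Lambda(B)=\{y\in\mathbb R^k:\ By\text{ is integral}\}$$
contains $\mathbb Z^k$ with index $g(B)$. Moreover,
$$B\text{ rounds no point of }\Lambda(B)\setminus\mathbb Z^k, \tag{1}$$
because for such a point $y$ the inequality $Bz\ge\lfloor By\rfloor=By$ forces $z=y$. This leads to a *divisibility condition*.

> **(D)** If $B$ is a positively spanning submatrix of $A$ with $k$ columns, then no odd prime $p\le k+1$ divides $g(B)$.

**Theorem 1.** *The following are equivalent for an integer matrix $A$ with $n$ columns.*

*(a) $A$ is totally LP-consistent.*

*(b) $A$ rounds every point of $\frac1p\mathbb Z^n$, for every prime $p\le n+1$.*

*(c) $A$ satisfies (S) and (D).*

*When these hold, $g(B)=1$ for every positively spanning submatrix $B$.*

The proof rests on two propositions. The first shows that once half-integral points can be rounded, a minimal failure must be an isolated point.

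**Proposition 3.** *Suppose an integer matrix $B$ with $k$ columns rounds every half-integral point and every point that has at least one integer coordinate. If $\beta$ is integral and $Q=\{y:By\ge\beta\}$ contains more than one point, then $Q$ contains an integer point.*

*Proof.* Let $B'y\ge\beta'$ be the subsystem, possibly empty, of inequalities that hold with equality throughout $Q$. The affine hull of $Q$ is $L=\{y:B'y=\beta'\}$. We claim that also
$$L=\{y:\ B'y\ge\beta'\}. \tag{2}$$
To see this, take $y^0\in Q$ that satisfies all the other inequalities strictly. If $B'y\ge\beta'$, then $y^0+\epsilon(y-y^0)\in Q$ for small $\epsilon>0$, and so $y\in L$.

Since $L$ has positive dimension, it contains a point with an integer coordinate. Rounding this point gives an integer vector $z$ with $B'z\ge\beta'$, and $z\in L$ by (2). Hence $L$ is the translate by $z$ of a subspace spanned by integer vectors. The points whose denominators are powers of 2 are therefore dense in $L$. As $Q$ has nonempty interior relative to $L$, it contains a point $y\in2^{-s}\mathbb Z^k$ for some $s\ge0$.

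If $s\ge1$, then $2^{s-1}y$ is half-integral and has a rounding $w$ with
$$Bw\ge\lfloor 2^{s-1}By\rfloor\ge2^{s-1}\beta.$$
Thus $Q$ contains the point $2^{1-s}w\in2^{-(s-1)}\mathbb Z^k$. Repeating this step produces an integer point of $Q$. ∎

The second proposition bounds the denominator of the isolated point. The idea is to relax one inequality by a unit. The resulting polytope must meet every coset of $\mathbb Z^k$ in $\Lambda(B)$, but if the inequality is well chosen it has room for only $k+1$ lattice points.

**Proposition 4.** *If $A$ satisfies (S) but is not totally LP-consistent, then it has a positively spanning submatrix $B$ with $k$ columns such that $g(B)$ is odd and $3\le g(B)\le k+1$.*

*Proof.* Take $x$, $J$ and $Q$ as in Proposition 2, and put $k=|J|$. By (S) and the minimality of $J$, every matrix formed from rows of $A_J$ satisfies the hypotheses of Proposition 3. Since $Q$ has no integer point, it follows that $Q=\{x_J\}$.

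The rows whose inequalities are tight at $x_J$ therefore form a positively spanning matrix, since otherwise a small step from $x_J$ would stay in $Q$. Let $B$ consist of a minimal set of these rows that is still positively spanning. Write $\Lambda=\Lambda(B)$ and $N=g(B)$. Since $x_J\in\Lambda\setminus\mathbb Z^k$, we have $N>1$. An element of order 2 in $\Lambda/\mathbb Z^k$ would be a half-integral point that $B$ does not round, by (1). So $N$ is odd.

Choose $\lambda>0$ with $\lambda^{\mathsf T}B=0$, let $i$ be a row for which $\lambda_i$ is smallest, and define
$$P=\{y:\ By\ge-e_i\}.$$
By the minimality of $B$, some $v\ne0$ has a nonnegative product with every row other than row $i$. Hence $P$ contains 0 and a small positive multiple of $v$.

For any $y^0\in\Lambda$, the translate $P-y^0$ is defined by the integral right-hand side $-e_i-By^0$ and has more than one point. By Proposition 3 it contains an integer point. Thus $P$ meets each of the $N$ cosets of $\mathbb Z^k$ in $\Lambda$, and so it contains at least $N-1$ nonzero points of $\Lambda$.

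Now let $y\in P\cap\Lambda$. The vector $s=By+e_i$ is nonnegative and integral, and $\lambda^{\mathsf T}s=\lambda_i$. Because $\lambda_i$ is the smallest component of $\lambda$, the vector $s$ must be a unit vector. That is,
$$By=e_\ell-e_i\quad\text{for some row $\ell$ with }\lambda_\ell=\lambda_i. \tag{3}$$
Since $B$ has rank $k$, distinct nonzero points $y$ give distinct rows $\ell\ne i$. The corresponding vectors $e_\ell-e_i$ are linearly independent, and hence so are the points. Therefore $N-1\le k$. ∎

*Proof of Theorem 1.* Proposition 1 shows that (a) implies (b).

Suppose a prime $p$ divides $g(B)$ for a positively spanning submatrix $B$ with $k$ columns. Then $\Lambda(B)/\mathbb Z^k$ has an element of order $p$. Extended by zeros, it is a point of $\frac1p\mathbb Z^n$ that $A$ does not round, by (1). This proves the last statement of the theorem, and shows that (b) implies (D). The case $p=2$ of (b) is (S).

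Finally, if (S) holds and (a) fails, Proposition 4 gives a violation of (D). So (c) implies (a). ∎

**Example 2.** Suppose the rows of $A$ are those of $U$ and $-U$. Then (S) is Ghouila-Houri's condition on $U$, and the proof above shows why the classical theory needs no odd primes. In Proposition 4 we can let $B$ consist of $k$ independent tight rows and their negatives. Take $\lambda=1$ on one such pair and $\lambda=2$ on the others. Then (3) gives $N\le2$, which is impossible. So (S) alone implies total LP-consistency.

The last statement of Theorem 1, applied to a nonsingular square submatrix of $U$ and its negative, now shows that the submatrix has determinant $\pm1$. With Example 1, this shows that $A$ is totally LP-consistent exactly when $U$ is totally unimodular, and it recovers Ghouila-Houri's theorem.

**Example 3.** In general, a condition on the numbers $g(B)$ is not enough. Let $A$ have rows
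$$(1,1),\quad(-2,1),\quad(-2,-1),\quad(1,-1).$$
Any three rows include either the first and third or the second and fourth, and each of these pairs has determinant 1. Every positive entry is 1. Hence $g(B)=1$ for all positively spanning submatrices. Yet each of the four signings of the two columns gives some row a value of at most $-2$, so (S) fails.

## 4 Total LP-Consistency and Prime Denominators

The signing condition is not enough either.

**Example 4.** Consider the constraints
$$-x_1+x_2\ge0,\qquad 2x_1+x_2\ge1,\qquad -x_1-2x_2\ge-1.$$
Their matrix satisfies (S). We may use the sign $+1$ for the first column alone, $-1$ for the second alone, and $(-1,+1)$ for the pair. However, the only real solution is $(\frac13,\frac13)$, and all three $2\times2$ minors are $\pm3$.

One might hope that halves and thirds exhaust the possibilities. In fact, any denominator can be the sole source of failure.

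**Theorem 2.** *For every $N\ge3$ there is an $N\times(N-1)$ integer matrix that rounds every point except those congruent to $(t/N)\mathbf 1$ modulo integer vectors, for $t=1,\ldots,N-1$. It rounds none of the exceptional points. There is also an $(N+2)\times(N+1)$ matrix with entries $0,\pm1$ that has the same properties.*

*Proof.* Both matrices have $k$ columns and the rows
$$e_2-e_1,\ \ e_3-e_2,\ \ \ldots,\ \ e_k-e_{k-1},\ \ c,\ \ -d.$$
For the first, take $k=N-1$, $c=\mathbf 1+e_1$ and $d=\mathbf 1+e_k$. For the second, take $k=N+1$, $c=\mathbf 1-e_k$ and $d=\mathbf 1-e_1$. In both cases, writing $cx$ for the inner product,
$$c,d\ge0,\qquad d-c=e_k-e_1,\qquad d\le\mathbf 1+e_k,\qquad c\mathbf 1=N.$$
The rows sum to zero and have rank $k$, so the matrix is positively spanning. The exceptional points have integral products with all rows, so by (1) they are not rounded.

Let $x\in[0,1)^k$ be any other nonzero point. Call a maximal set of consecutive indices on which $x$ is constant a *run*. List the indices with $x_j>0$, run by run, in order of decreasing value. Within a run, list higher indices first. Among runs of equal value, list first the one that contains index 1, if there is one.

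Let $z^s$ be the indicator vector of the first $s$ indices in the list. Each $z^s$ is a rounding of $x$. It also satisfies
$$z^s_{j+1}-z^s_j\ge\lfloor x_{j+1}-x_j\rfloor.$$
Indeed, the right side is $-1$ if $x_{j+1}<x_j$, and otherwise $j$ is either not listed or listed after $j+1$.

Choose the least $s$ with $cz^s\ge\lfloor cx\rfloor$. Such an $s$ exists because the last vector in the sequence is $\lceil x\rceil$. It remains to show that $dz^s\le\lceil dx\rceil$, which is clear if $s=0$.

Suppose $s\ge1$, and let $j$ be the $s$th listed index. Let $\mu\in\{0,1\}$ be the largest value of $z^r_k-z^r_1$ over all $r$. We have
$$dz^s=cz^{s-1}+(z^{s-1}_k-z^{s-1}_1)+d_j\le(\lfloor cx\rfloor-1)+(\mu+1)=\lfloor cx\rfloor+\mu.$$
For $j\ne k$ the inequality uses $d_j\le1$. For $j=k$ it uses $d_k\le2$ and $z^{s-1}_k-z^{s-1}_1=z^s_k-z^s_1-1\le\mu-1$.

Since $dx=cx+x_k-x_1$, three cases complete the proof.

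- If $x_k>x_1$, then $dx>\lfloor cx\rfloor$, so $\lceil dx\rceil\ge\lfloor cx\rfloor+1$.
- If $x$ is constant, then $dx=cx=Nx_1$, which is not an integer because $x$ is not exceptional. Again $\lceil dx\rceil=\lfloor cx\rfloor+1$.
- If $x_k\le x_1$ and $x$ is not constant, then $k$ is either not listed or listed after 1, so $\mu=0$. Also $dx>cx-1$, which gives $\lceil dx\rceil\ge\lfloor cx\rfloor$.

In each case $dz^s\le\lceil dx\rceil$, as required. ∎

**Corollary 1.** *For every $n$, no prime $p\le n+1$ can be omitted from Theorem 1(b). No finite set of primes suffices for all $0,\pm1$ matrices.*

*Proof.* For odd $p$, use Theorem 2 with $N=p$, adding zero columns as needed. The resulting matrix fails to round a point with denominator $p$ but rounds all points with any other prime denominator. For $p=2$, use the column $(2,-2)^{\mathsf T}$, which fails only at $\frac12$ modulo 1. ∎

## 5 Recognizing Total LP-Consistency

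Theorem 1(b) gives a finite test whose number of steps depends only on $n$. For each prime $p\le n+1$ there are $p^n$ points modulo $\mathbb Z^n$, and each has at most $2^n$ roundings.

**Corollary 2.** *Total LP-consistency can be decided with $O\big(n(2n+2)^n\big)$ matrix–vector products.*

Some classes allow much faster tests. Suppose $A$ is a $0,\pm1$ matrix with at most two nonzeros per row. Applying (S) to all the columns shows that, if $A$ is totally LP-consistent, columns can be negated so that no row has two negative entries. By Example 1 this is also sufficient, and it is an instance of 2-satisfiability.

We next consider totally unimodular systems with side constraints. Call a nonzero integer vector $h$ with coprime entries *elementary* for $U$ if every $y$ satisfying
$$\operatorname{supp}y\subseteq\operatorname{supp}h,\qquad\operatorname{supp}Uy\subseteq\operatorname{supp}Uh$$
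is a multiple of $h$.

**Proposition 5.** *Let $U$ be totally unimodular, and let $c,d$ be integer row vectors. The matrix with rows $U,-U,c,d$ is totally LP-consistent if and only if no elementary vector $h$ for $U$ has $ch\ge2$ and $dh\le-2$. In particular, a totally unimodular matrix with any one integer row added is totally LP-consistent.*

*Proof.* Suppose such an $h$ exists, and let $z$ be a rounding of $h/2$ that loses less than one unit in each row. Then $z$ vanishes wherever $h$ does, and $Uz$ vanishes wherever $Uh$ does. So $z=th$ for an integer $t$. The inequality $cz\ge\lfloor ch/2\rfloor\ge1$ gives $t\ge1$. The inequality $dz\ge\lfloor dh/2\rfloor>dh$ gives $t<1$. Thus $h/2$ is not rounded.

Conversely, suppose no such $h$ exists. Given $x$, the polytope
$$P=\{y:\ \lfloor x\rfloor\le y\le\lceil x\rceil,\ \ \lfloor Ux\rfloor\le Uy\le\lceil Ux\rceil\}$$
is integral [10]. Let $y$ be a vertex of $P\cap\{y:cy\ge\lfloor cx\rfloor\}$ that maximizes $dy$, so that $dy\ge dx$. If $y$ is a vertex of $P$, it is the required rounding.

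Otherwise $cy=\lfloor cx\rfloor$, and $y=z+\tau h$ with $0<\tau<1$, where $[z,z+h]$ is an edge of $P$ and $ch>0$. The vector $h$ has entries $0,\pm1$. It is elementary, because any vector satisfying the two support conditions preserves all constraints of $P$ that are tight along the edge.

Since $\tau\,ch=cy-cz$ is an integer, we have $ch\ge2$, and therefore $dh\ge-1$. The endpoint $z+h$ now satisfies
$$c(z+h)>\lfloor cx\rfloor,\qquad d(z+h)=dy+(1-\tau)\,dh>dx-1.$$
It is the required rounding. The last statement follows by taking $d=0$ and deleting rows. ∎

**Theorem 3.** *Deciding total LP-consistency is coNP-complete. This remains true for $0,\pm1$ matrices that become totally unimodular when two rows are deleted.*

*Proof.* If $A$ is not totally LP-consistent, Proposition 2 gives a set $J$ and an integer vector $b$ such that $\{y:A_Jy\ge b\}$ is nonempty and lies in $(0,1)^J$. Each $|b_i|$ is at most the sum of the absolute values in row $i$, and the two properties can be verified by linear programming. Conversely, any such pair yields a point that is not rounded. The problem is therefore in coNP.

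For hardness, take a loopless digraph with $v\ge3$ nodes and a specified node $s$. It is NP-complete to decide whether a directed Hamiltonian path starts at $s$ [8]. Attach a new directed path of $v-1$ arcs that ends at $s$, and let $U$ be the node–arc incidence matrix of the enlarged digraph. Define two rows as follows.

- The row $c$ is 1 on the first two new arcs and 0 elsewhere.
- The row $d$ is 0 on those two arcs, $+1$ on the other $v-3$ new arcs, and $-1$ on every original arc.

By flow decomposition, the elementary vectors of $U$ are the signed indicator vectors of the simple paths and cycles of the underlying undirected graph. An elementary vector $h$ with $ch\ge2$ traverses the first two new arcs forward. It is thus a path that starts at the beginning of the attached path.

If this path uses no original arc, then $dh\ge0$. Otherwise suppose it traverses $f$ original arcs forward and $f'$ backward. Then
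$$dh=v-3-f+f',\qquad f+f'\le v-1.$$
So $dh\le-2$ exactly when $f=v-1$, that is, when the path continues from $s$ as a directed Hamiltonian path. By Proposition 5, the matrix with rows $U,-U,c,d$ is totally LP-consistent if and only if no such path exists. ∎

## 6 Approximate LP-Consistency

When a matrix is not totally LP-consistent, one may ask how much the constraints must be violated to complete an LP-feasible partial assignment. Let $\delta(A)$ be the least $\delta\ge0$ such that every set $J$ of columns has a signing with $A_J\chi\ge-\delta\mathbf 1$. Thus (S) says that $\delta(A)\le1$.

The halving argument of [11] shows that $\delta(A)$ measures this violation within a factor of 2. A point with denominator $2^s$ can be moved to one with denominator $2^{s-1}$ by adding $2^{-s}\chi$ on the coordinates with odd numerators. This costs each row at most $2^{-s}\delta(A)$. Summing over $s$ and passing to limits, every $x$ has a rounding with $Az\ge Ax-\delta(A)\mathbf 1$. On the other hand, a loss of $\delta(A)/2$ is unavoidable at some half-integral point.

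If the rows of $A$ are those of $U$ and $-U$, then $\delta(A)$ is the hereditary discrepancy of $U$. It can be approximated in polynomial time within a factor $O(\log^{3/2}m)$ [12]. No such approximation is possible for general inequalities unless P = NP. The reduction below replicates vertices, as in hardness proofs for induced matchings [7].

**Proposition 6.** *For every $\epsilon>0$, it is NP-hard to approximate $\delta(A)$ within a factor $n^{1/2-\epsilon}$, even when all entries of $A$ lie in $\{-1,0,n\}$.*

*Proof.* Take a graph with $v$ vertices and stability number $\alpha$, and put $n=v^2$. For each vertex $u$, create $v$ columns and $v$ rows indexed by $(u,1),\ldots,(u,v)$. Row $(u,a)$ has entry $n$ in column $(u,a)$ and in all columns belonging to neighbors of $u$, and is zero elsewhere. Add a final row $-\mathbf 1$. We claim that
$$v\alpha\le\delta(A)\le v(\alpha+2).$$

For the lower bound, let $J$ consist of all columns belonging to a maximum stable set. A negative sign on column $(u,a)$ gives row $(u,a)$ the value $-n\le-v\alpha$. If all signs are positive, the final row has value $-v\alpha$.

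For the upper bound, fix $J$ and call a vertex *active* if it has a column in $J$. If an active vertex has no active neighbor, give all its columns in $J$ positive signs. These vertices form a stable set. For every other active vertex, choose signs that sum to 1 or 2.

Row $(u,a)$ is then nonnegative. Its own column can contribute $-n$ only if $u$ has an active neighbor, and each active neighbor contributes at least $n$. The final row has value at least $-v\alpha-2v$. This proves the claim.

Thus $\delta(A)/v$ lies between $\alpha$ and $3\alpha$. The result follows because, for every $\epsilon>0$, it is NP-hard to approximate $\alpha$ within $v^{1-\epsilon}$ [16]. ∎

## 7 Conclusion

We characterized the matrices for which LP-guided branching is free of backtracking under every integer right-hand side and every branching order. The signing and determinant descriptions of total unimodularity separate into two independent conditions in this setting, and together they are exact. For a matrix with $n$ columns, the denominators that must be tested are precisely the primes up to $n+1$. Polynomial-time recognition does not carry over unless P = NP, even two rows away from total unimodularity.

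Three questions remain. The matrices of Theorem 2 have two dense rows, and we do not know whether the primes that matter can be bounded in terms of the largest $\ell_1$-norm of a row. A second question is to characterize the matrices that avoid backtracking for one fixed branching order, which corresponds to the sequential LP-consistency of [5]. A third is to find further classes for which (S) and (D) can be checked in polynomial time, so that a solver could tell when consistency cuts are unnecessary.
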